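# The Optimal Noise Floor for Discrete Parameter Update Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with integer weights and no latent values reduces the gradient only as far as a noise floor. We determine the smallest possible floor up to universal constants. For $d$ weights, an $L$-Lipschitz gradient and gradient noise of variance $\sigma^2$, it is
$$dL^2\max\{1,\sigma/L\}^{2/(d+1)}.$$
Gradient noise therefore changes the order of the floor only when it is super-exponential in $d$. In contrast, we show that stochastic rounding has floor at least $\sqrt d L\sigma/2$, and that the convergence theorem of Wilson, Zanasi and Constantinides cannot guarantee less than $\sqrt d L\sigma$ for any scheme. We generalise that theorem and apply it to an update which keeps an accumulator in the low-order digits of the weights. The matching lower bound holds for every scheme, even on convex objectives.

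## 1 Introduction

Low-precision training saves most memory when the integer weights are the only data kept between steps. Wilson, Zanasi and Constantinides [1] study such schemes in the form $w_{k+1}=w_k-\bar g(w_k,\xi_k)$, with $\bar g$ integer-valued. Under two moment conditions, with constants $\mu$ and $M$, they show that the average squared gradient is asymptotically at most $LM/\mu$. No choice of learning rate removes this floor. We ask how far it can be lowered by the choice of $\bar g$.

Existing analyses of rounded stochastic gradient descent (SGD) share an error term proportional to the product of the gradient noise and the grid spacing [2, 3, 4]. For example, the descent inequality of Ashbrock and Powell [4, Theorem 4.1] leads to a term of order $\sqrt dL\sigma$ on the unit grid. The usual remedies are larger batches or additional state for each weight. ECO [5] obtains a floor of order $dL^2$, analysed for exact gradients, using a real-valued momentum buffer. DUET [6] keeps compressed moment estimates. On the negative side, Xu et al. [7] exhibit the floor $dL^2/4$ on a quadratic, and Kim and Park [8] prove lower bounds for stochastically rounded gradient descent on quadratics. Both results concern exact gradients. We know of no earlier result giving the optimal dependence on the noise over all update rules.

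The closest work in method is that of Hellman and Cover [9] and Leighton and Rivest [10] on inference with finitely many memory states. We regard the lattice points near the current weights as such states. Their number grows exponentially with $d$, so a rule with no memory of its own can use them to average out noise. The difficulty is that writing to this memory moves the point at which the next gradient is sampled.

Section 2 states the main theorem and proves a general convergence result containing that of [1]. Section 3 constructs an optimal scheme, together with a variant that converges at nearly the speed of SGD. Section 4 proves the lower bounds.

## 2 Discrete Updates and their Noise Floor

Norms are Euclidean unless indicated. We write $\mathrm{SR}(v)$ for coordinatewise stochastic rounding of $v$ to adjacent integers. It has mean $v$ and variance at most $1/4$ in each coordinate.

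To compare schemes, we must specify what they know about the objective. We use the standard stochastic gradient model.

**Assumption 2.1 (Instance).** The function $F:\mathbb R^d\to\mathbb R$ is bounded below by $F_{\inf}$ and has an $L$-Lipschitz gradient, with $L>0$. At each $w\in\mathbb Z^d$ one can sample a vector $g$ with
$$\mathbb E[g]=\nabla F(w),\qquad \mathbb E\|g-\nabla F(w)\|^2\le\sigma^2 .$$

The Lipschitz condition gives the usual inequality
$$F(w')\le F(w)+\nabla F(w)^T(w'-w)+\tfrac L2\|w'-w\|^2. \tag{2.1}$$

**Definition 2.2 (Scheme and floor).** A *discrete update scheme* is an iteration
$$w_1=0,\qquad w_{k+1}=w_k-\bar g(w_k,\xi_k),\qquad \xi_k=(g_k,\zeta_k),$$
where $g_k$ is a fresh sample at $w_k$ and the $\zeta_k$ are i.i.d. random seeds. The measurable map $\bar g$ takes values in $\mathbb Z^d$. It may depend on $d,L,\sigma$, but not on the instance or on $k$. Its *floor* on an instance is
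$$\limsup_{K\to\infty}\ \mathbb E\Big[\frac1K\sum_{k=1}^K\|\nabla F(w_k)\|^2\Big].$$
Let $\Phi^*(d,L,\sigma)$ be the infimum over schemes of the supremum of the floor over instances.

Fixing $w_1=0$ loses no generality, since the class of instances is translation invariant.

**Theorem 2.3.** Let $\rho=\max\{1,\sigma/L\}^{1/(d+1)}$. For all $d\ge1$, $L>0$ and $\sigma\ge0$,
$$10^{-4}\,dL^2\rho^2\ \le\ \Phi^*(d,L,\sigma)\ \le\ 1.3\cdot10^{5}\,dL^2\rho^2 .$$
In particular, $\Phi^*=\Theta(dL^2)$ whenever $\sigma\le2^dL$.

The upper bound, with a rate polynomial in $d$ and $\sigma/L$, is Proposition 3.4. The lower bound is Proposition 4.1. We have not optimised the constants.

The theorem of [1], which follows [11], requires at every step that
$$\nabla F(w_k)^T\mathbb E_{\xi_k}[\bar g]\ge\bar\alpha\mu\|\nabla F(w_k)\|^2,\qquad \mathbb E_{\xi_k}\|\bar g\|^2\le\bar\alpha M+\bar\alpha^2M_G\|\nabla F(w_k)\|^2 . \tag{2.2}$$
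Proposition 4.2 shows that these conditions cannot yield Theorem 2.3. We instead require progress only between visits to a set of *anchors*.

**Assumption 2.4 (Excursion bound).** There are a set $\Lambda\ni w_1$ and constants $A>0$ and $\Phi,T\ge0$ such that:

(a) From any reachable state outside $\Lambda$, the expected time to reach $\Lambda$ is at most $T$.

(b) If $(v_t)$ is the iteration started at $v_0=x\in\Lambda$, and $\tau\ge1$ is its first return time to $\Lambda$, then
$$\mathbb E\sum_{t=0}^{\tau-1}\|\nabla F(v_t)\|^2+A\,\mathbb E[F(v_\tau)]\le A\,F(x)+\Phi\,\mathbb E[\tau].$$

**Proposition 2.5.** Write $\Delta=F(w_1)-F_{\inf}$. Under Assumption 2.4, for every $K\ge1$,
$$\mathbb E\Big[\frac1K\sum_{k=1}^K\|\nabla F(w_k)\|^2\Big]\le\frac{A\Delta}K+\Phi\Big(1+\frac TK\Big).$$

*Proof.* Let $1=k_0<k_1<\cdots$ be the times of the visits to $\Lambda$. Since $\mathbb E[\tau]\le1+T$, condition (b) shows inductively that each $F(w_{k_i})$ is integrable. Let $\iota\le K$ be the first index with $k_\iota>K$.

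The event $\{i<\iota\}=\{k_i\le K\}$ is determined at time $k_i$. By the strong Markov property we may apply (b) on this event. Summing over $0\le i<K$ gives
$$\mathbb E\sum_{k<k_\iota}\|\nabla F(w_k)\|^2\le A\,\mathbb E[F(w_1)-F(w_{k_\iota})]+\Phi\,\mathbb E[k_\iota-1]\le A\Delta+\Phi(K+T).$$
The last step uses (a) at time $K+1$. The sum on the left includes every $k\le K$. ∎

If (2.2) holds and $\bar\alpha\le\mu/(LM_G)$, then (2.1) gives Assumption 2.4 with every reachable state an anchor, $T=0$, $A=2/(\mu\bar\alpha)$ and $\Phi=LM/\mu$. In this case Proposition 2.5 is exactly the bound of [1].

## 3 Example: Embedded Accumulators

Our scheme works on one random block of weights at a time, and gives that block extra fractional digits. These digits are stored in the residues of *all* the weights modulo an integer $m$. The ingredients have precedents in randomised block descent [12], in keeping optimiser state for one block only [13], and in hiding data in the low-order bits of weights [14].

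**Definition 3.1 (Code).** Fix integers $m,n\ge2$ and a partition $B_1,\dots,B_J$ of $\{1,\dots,d\}$ into nonempty blocks. Vectors indexed by a block are padded with zeros. A *code* is an injective map
$$\kappa:\big\{(j,r):1\le j\le J,\ r\in\{0,\dots,n-1\}^{B_j}\big\}\to\{0,\dots,m-1\}^d\setminus\{0\}.$$
For $x\in m\mathbb Z^d$ and $a\in\mathbb Z^{B_j}$, put
$$W(x,j,a)=x+m\lfloor a/n\rfloor+\kappa(j,a\bmod n).$$

The integer point $W(x,j,a)$ represents the fractional point $x+\frac mna$. The two differ by less than $m$ in each coordinate, so
$$\|W(x,j,a)-x-\tfrac mna\|\le m\sqrt d. \tag{3.1}$$

**Definition 3.2 (Embedded accumulator update).** Let $p=1/(n^2+1)$ and $\eta=1/(10Lmn)$. Given weights $w$ and a sample $g$, compute $x=m\lfloor w/m\rfloor$.

1. If $w=x$, choose $j$ uniformly and move to $W(x,j,0)$.
2. If $w-x=\kappa(j,a)$, then with probability $p$ move to $x+m\,\mathrm{SR}(a/n)$. Otherwise draw $\epsilon$ uniformly from $\{\pm1\}^{B_j}$ and move to
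$$W\big(x,\ j,\ a+\mathrm{SR}(-\eta g_{B_j})+\epsilon\big).$$

No other $w$ is reachable, and the rule may be defined arbitrarily there.

Both $j$ and $a$ are read from $w$, so this is a scheme in the sense of Definition 2.2. Its anchors are $\Lambda=m\mathbb Z^d$.

Since $W(x+mb,j,a)=W(x,j,a+nb)$ for $b\in\mathbb Z^{B_j}$, an excursion from an anchor $x$ with block $j$ can be described as follows. Run the unstopped chain
$$a_0=0,\qquad a_{t+1}=a_t+X_t+\epsilon_t,\qquad X_t=\mathrm{SR}\big(-\eta(g_t)_{B_j}\big),$$
where $g_t$ is sampled at $W_t=W(x,j,a_t)$. Draw an independent time $t_*\ge0$ with $\Pr(t_*=t)=p(1-p)^t$. The excursion visits $x,W_0,\dots,W_{t_*}$ and ends at the anchor $x'=x+m\,\mathrm{SR}(a_{t_*}/n)$.

For a process $Y_t$ on the unstopped chain, write
$$\langle Y\rangle_j=\sum_{t\ge0}p(1-p)^t\,\mathbb E[Y_t]=\mathbb E[Y_{t_*}].$$
Define
$$\theta_t=\nabla_{B_j}F(W_t),\qquad \Theta=\sum_j\langle\|\theta\|^2\rangle_j,\qquad b_t=\big\|\nabla_{B_j}F\big(x+\kappa(j,a_t\bmod n)\big)-\nabla_{B_j}F(x)\big\|.$$
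Thus $b_t$ measures how much the stored digits disturb the gradient. We say that the code has *interference at most* $I\ge0$ if, for every instance and anchor,
$$\sum_j\langle b^2\rangle_j\le I+\Theta/50 . \tag{3.2}$$

**Proposition 3.3.** Suppose the code has interference at most $I$, and put $U=dL^2m^2+J\sigma^2/n^2+I$. Then Assumption 2.4 holds with
$$A=80LJ(n^2+2),\qquad\Phi=175\,U,\qquad T=n^2+1 .$$

*Proof.* Condition (a) holds with $T=1/p$, and $\mathbb E[\tau]=\mathbb E[t_*]+2=n^2+2$. Put
$$z_t=\tfrac mna_t,\qquad Z=\sum_j\langle\|z\|^2\rangle_j,\qquad G=\|\nabla F(x)\|^2,\qquad D=F(x)-\mathbb E[F(x')],$$
where $D$ includes the average over $j$. Lemma A.2 gives $L^2Z\le G/4+6U$ and $G\le20LJD+38U$.

By (3.1), $\|\nabla F(W_t)\|\le\sqrt G+L\|z_t\|+Lm\sqrt d$. Hence
$$\frac1J\sum_j\langle\|\nabla F(W)\|^2\rangle_j\le3G+3L^2Z+3U\le4G+21U .$$
For nonnegative $Y$ we have $\mathbb E\sum_{t\le t_*}Y_t=(n^2+1)\langle Y\rangle_j$. The expected sum of squared gradients over the excursion is therefore at most
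$$G+(n^2+1)(4G+21U)\le(n^2+2)(4G+21U)\le(n^2+2)(80LJD+173U).$$
This proves (b). ∎

It remains to choose a code. A code that fills the available digits has norm of order $m\sqrt d$. With singleton blocks, Lipschitz continuity alone then bounds the interference by $d^2L^2m^2$, which is too large by a factor of $d$.

We avoid this loss by splitting the accumulator into two parts. The leading part is stored sparsely. The trailing part is stored densely, but changes so quickly that it is nearly equidistributed, whichever coordinate is active. Its effect on the gradient therefore cannot be concentrated on the active coordinate.

Specifically, take $J=d$, $B_j=\{j\}$ and
$$q=\max\{2,\lceil\rho\rceil\},\qquad m=4q,\qquad Q=\max\Big\{2,\Big\lceil\frac{\sigma}{Lmd}\Big\rceil\Big\},\qquad n=dQ .$$
Since $\sigma/L\le q^{d+1}$, we have $Q\le q^d$. For $0\le y<Q$, let $u(y)\in\{0,\dots,q-1\}^d$ list the base-$q$ digits of $y$. The *dense code* is
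$$\kappa(j,Qc+y)=4u(y)+2e_{c+1}+e_j,\qquad 0\le c<d,\quad 0\le y<Q,$$
where $e_1,\dots,e_d$ is the standard basis. This vector is nonzero and has entries at most $m-1$. The lowest bits of its entries determine $j$, the next bits determine $c$, and the remaining bits determine $y$.

**Proposition 3.4.** With the dense code, $n\le2d+\sigma/(8L)$, and for every instance and every $K\ge1$,
$$\mathbb E\Big[\frac1K\sum_{k=1}^K\|\nabla F(w_k)\|^2\Big]\le\frac{80\,d(n^2+2)L\Delta}K+1.3\cdot10^5\,dL^2\rho^2\Big(1+\frac{n^2+1}K\Big).$$

*Proof.* The bound on $n$ follows from $m\ge8$. Lemma A.4 gives $I=9dL^2m^2$. Since $\sigma\le Lmn$ and $m\le8\rho$, we have $U\le11dL^2m^2\le704\,dL^2\rho^2$. Apply Propositions 3.3 and 2.5. ∎

In high dimension, larger blocks give faster convergence.

**Proposition 3.5.** Let $\nu=2+\sigma^2/(dL^2)$. For an integer $\ell\ge1$ put $\beta=\lceil\nu^{1/(2\ell-1)}\rceil$, and suppose $\ell\beta\le d$. There is a code with $m=4$ such that, for every instance and every $K\ge3\beta\nu$,
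$$\mathbb E\Big[\frac1K\sum_{k=1}^K\|\nabla F(w_k)\|^2\Big]\le\frac{480\,\ell\beta^2\nu L\Delta}K+9450\,\ell dL^2 .$$

*Proof.* Partition the coordinates into $J\le2\ell\beta$ blocks of size at most $\lfloor d/(\ell\beta)\rfloor$. Set $n=\lceil\sqrt{\beta\nu}\,\rceil$. Then $n\le\beta^\ell$, and $n^2+2\le3\beta\nu$ because $\beta\nu\ge4$.

Write each entry of $r\in\{0,\dots,n-1\}^{B_j}$ with $\ell$ digits in base $\beta$. Represent each digit by a single $1$ in its own group of $\beta$ coordinates. This gives a vector $o(r)\in\{0,1\}^d$ with $\ell|B_j|$ ones. Put $\kappa(j,r)=2o(r)+e_j$.

Then $b_t^2\le L^2\|\kappa\|^2\le9\ell|B_j|L^2$, so we may take $I=9\ell dL^2$. Also $J\sigma^2/n^2\le2\ell dL^2$, so $U\le27\ell dL^2$. Apply Propositions 3.3 and 2.5, noting that $T\le K$. ∎

For comparison, the standard guarantee for full-precision SGD [15] reaches the level $dL^2$ in $O(\nu\Delta/(dL))$ steps, when $\Delta\ge dL$. For fixed $\ell$, Proposition 3.5 reaches $O(dL^2)$ with an extra factor of $O(\nu^{2/(2\ell-1)})$ in time. For $\ell=\lceil\log_2\nu\rceil$ we have $\beta=2$, and it reaches $O(dL^2\log\nu)$ in the same order of time as SGD.

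## 4 Lower Bounds

We now show that no scheme has a floor of smaller order. The argument adapts the finite-memory principle of [9, 10]: a Markov chain cannot distinguish two similar sources if only a few of its states see a difference between them.

**Proposition 4.1.** Every scheme has floor at least $dL^2/4$ on some convex instance, and floor at least $10^{-4}dL^2\rho^2$ on some convex instance.

*Proof.* For $F(w)=\frac L2\|w-\frac12\mathbf 1\|^2$, every lattice point has $\|\nabla F\|^2\ge dL^2/4$. This familiar example (compare [7]) proves the first claim, and also the second when $\rho<5$. Assume now that $\rho\ge5$, and put $R=\rho\sqrt d/10\ge\sqrt d/2$.

*Objectives.* Let $H$ be a bounded radial function with $\nabla H(0)=0$ and
$$\nabla H(w)=\frac L2\max\big\{0,\min\{\|w\|,R-\|w\|\}\big\}\frac w{\|w\|}.$$
This field is continuous. Away from the spheres of radii $R/2$ and $R$, its Jacobian is symmetric, with radial eigenvalue in $\{0,\pm L/2\}$ and tangential eigenvalues in $[0,L/2]$. It is therefore $L/2$-Lipschitz.

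Fix $c\in\mathbb R^d$ with $\|c\|=R/2$, and let
$$F_\pm(w)=\tfrac L4\|w-c\|^2\pm H(w).$$
Both functions are convex and bounded below, with $L$-Lipschitz gradients. For every $w$, the parallelogram law gives
$$\begin{aligned}\|\nabla F_+(w)\|^2+\|\nabla F_-(w)\|^2&=2\Big(\tfrac{L^2}4\|w-c\|^2+\|\nabla H(w)\|^2\Big)\\&\ge\Big(\tfrac L2\|w-c\|+\|\nabla H(w)\|\Big)^2\ge\|\nabla H(c)\|^2=\frac{L^2R^2}{16}.\end{aligned}\tag{4.1}$$

*Counting states.* Let $N\ge1$ be the number of lattice points with $\|w\|<R$. The unit cubes centred at these points lie in the ball of radius $2R$, so
$$N\le(2\pi e/d)^{d/2}(2R)^d\le(0.827\rho)^d .$$
Put $\varepsilon=LR/(4\sigma)=\sqrt d/(40\rho^d)$. Since $\sqrt d\le1.202^d$, we have $N\varepsilon\le1/40$.

*Samples.* Where $\nabla H(w)=0$, let $g=\frac L2(w-c)$. Elsewhere let
$$g=\tfrac L2(w-c)+\sigma Y\,\frac{\nabla H(w)}{\|\nabla H(w)\|},$$
where $Y\in\{-1,1\}$ has mean $\pm\|\nabla H(w)\|/\sigma\in[-\varepsilon,\varepsilon]$ under $F_\pm$. Both instances satisfy Assumption 2.1.

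At each $w$ the two sample laws have the same support, and their likelihood ratios are at most $(1+\varepsilon)/(1-\varepsilon)\le e^{3\varepsilon}$. Any scheme therefore induces two transition matrices which differ in at most $N$ rows, and entrywise by a factor of at most $e^{3\varepsilon}$.

*Conclusion.* For $0<\lambda<1$ define the probability distributions
$$\pi^\pm_\lambda(w)=(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\Pr\nolimits_\pm(w_k=w).$$
Lemma B.1 gives $\pi^-_\lambda\ge e^{-6N\varepsilon}\pi_\lambda^+\ge\frac12\pi^+_\lambda$. By (4.1),
$$\sum_w\pi^+_\lambda(w)\|\nabla F_+(w)\|^2+\sum_w\pi^-_\lambda(w)\|\nabla F_-(w)\|^2\ge\frac{L^2R^2}{32}.$$
A nonnegative sequence $s_k$ with running averages $\bar s_K$ satisfies
$$(1-\lambda)\sum_k\lambda^{k-1}s_k=(1-\lambda)^2\sum_KK\lambda^{K-1}\bar s_K .$$
The weights on the right sum to one, and each tends to zero as $\lambda\to1$. So the upper limit of each sum over $w$ is at most the corresponding floor. One of the two floors is thus at least $L^2R^2/64=dL^2\rho^2/6400$. ∎

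This completes the proof of Theorem 2.3.

For exact gradients the constant is known: by (2.1), the rule $\bar g=\mathrm{SR}(\nabla F/L)$ has floor at most $dL^2/4$, so $\Phi^*(d,L,0)=dL^2/4$. The floor $L(\sqrt dL+cd)$ stated for the multinomial example in [1] is smaller than this when $d>16$ and its smoothing constant $c$ is small. Its derivation uses $\|\nabla F\|_1\le\sqrt dL$, which does not follow from a Lipschitz gradient, and the quadratic above shows that it fails in general.

Next we show that the gap between Theorem 2.3 and the earlier approaches cannot be closed by tuning them.

**Proposition 4.2.** Let $\sigma>0$.

(a) If a scheme satisfies (2.2) on every instance, with fixed constants $\bar\alpha,\mu>0$ and $M,M_G$, then $LM/\mu\ge\sqrt dL\sigma$.

(b) For every $\alpha>0$, the scheme $\bar g=\mathrm{SR}(\alpha g)$ has floor at least $\sqrt dL\sigma/2$ on a quadratic instance.

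*Proof.* Put $s=\sigma/\sqrt d$. Consider $F(w)=\frac L2\|w\|^2$ with samples $g=Lw+s\epsilon$, where $\epsilon$ is uniform on $\{\pm1\}^d$.

(a) Write $\mathbb E_0$ for expectation at $w_1=0$ on this instance. Conditioning on $\epsilon_i=\pm1$ gives a valid sample law at $0$ for the objective $\frac L2\|w\|^2\pm s\,e_i^Tw$. The first condition in (2.2) then reads
$$\pm s\,\mathbb E_0[(1\pm\epsilon_i)\bar g_i]\ge\bar\alpha\mu s^2 .$$
Average over the two signs. Since $\bar g_i$ is an integer,
$$\bar\alpha\mu s\le\mathbb E_0[\epsilon_i\bar g_i]\le\mathbb E_0|\bar g_i|\le\mathbb E_0[\bar g_i^2].$$
Summing over $i$ and applying the second condition, with $\nabla F(0)=0$, gives $\mu sd\le M$.

(b) At every $w$ we have $\mathbb E[\bar g]=\alpha Lw$ and
$$\mathbb E\|\bar g\|^2\ge\mathbb E\|\bar g\|_1\ge\alpha\,\mathbb E\|g\|_1\ge\alpha sd .$$
So $c_k=\mathbb E\|w_k\|^2$ satisfies $c_{k+1}\ge c_k-2\alpha Lc_k+\alpha sd$, and hence
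$$c_{K+1}+2\alpha L\sum_{k\le K}c_k\ge K\alpha sd .$$
If the floor is finite, then $c_{K+1}$ is bounded along a subsequence. Dividing by $K$ gives $\limsup_K\frac1K\sum_{k\le K}L^2c_k\ge Lsd/2$. ∎

These results are easiest to interpret on a grid $\delta\mathbb Z^d$. Applying them to $F(\delta w)$ gives the optimal floor
$$\Theta\Big(dL^2\delta^2\max\{1,\sigma/(L\delta)\}^{2/(d+1)}\Big),$$
against $\Omega(\sqrt dL\sigma\delta)$ for stochastic rounding and for any guarantee derived from (2.2). For $\delta\ge2^{-d}\sigma/L$, the dependence on the spacing improves from linear to quadratic. For every fixed $d\ge2$ and $\sigma>0$, the ratio between the old and new floors tends to infinity as $\delta\to0$.

The same proofs determine the value of additional memory.

**Corollary 4.3.** Suppose schemes may also read and write a register with $S$ possible values. Then Theorem 2.3 holds with $\rho=\max\{1,\sigma/(SL)\}^{1/(d+1)}$.

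*Proof.* In the lower bound, the chains on weights and register differ in at most $NS$ rows. Now $\varepsilon=\sqrt d/(40S\rho^d)$, so $NS\varepsilon\le1/40$ and the argument applies as before.

In the dense code we now have $Q\le Sq^d$. Let $u(y)$ list the digits of $y\bmod q^d$, and keep $\lfloor y/q^d\rfloor$ in the register. The pair $(j,a\bmod n)$ can still be decoded. The analysis otherwise uses only $\|4u(y)\|\le m\sqrt d$, which remains true. ∎

These results concern unbounded integer weights and rules that do not depend on $k$, as in the fixed-learning-rate theorem of [1]. The constants are large, and we make no empirical claims. The sharp leading constant for $\sigma>0$ remains open, as does the fastest rate at which the optimal floor can be reached.

## Appendix A Lemmas for Section 3

Fix an anchor $x$, and keep the notation of Section 3. Put $\gamma=1/(10L)$. Since $\frac mn\eta=\gamma/n^2$, the displacement $z_t=\frac mna_t$ satisfies
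$$z_{t+1}=z_t-\frac\gamma{n^2}\theta_t+\omega_t,\qquad\mathbb E[\omega_t\mid a_t]=0,\qquad\mathbb E[\|\omega_t\|^2\mid a_t]\le\frac{\gamma^2\sigma^2}{n^4}+\frac{5m^2|B_j|}{4n^2}. \tag{A.1}$$
The last term collects the variances of the rounding and of the random signs.

We begin with the identity for geometric stopping times used in [16].

**Lemma A.1.** The quantities $Z$ and $\Theta$ are finite. If $\chi$ has at most quadratic growth, then
$$\langle\chi(a_t)\rangle_j-\chi(0)=n^2\langle\chi(a_{t+1})-\chi(a_t)\rangle_j .$$

*Proof.* By (3.1), $\|\theta_t\|\le L\|z_t\|+C$ with $C$ independent of $t$. Minkowski's inequality in (A.1) gives
$$(\mathbb E\|z_{t+1}\|^2)^{1/2}\le\Big(1+\frac1{10n^2}\Big)(\mathbb E\|z_t\|^2)^{1/2}+C'.$$
Since $(1+\frac1{10n^2})^2<1+\frac1{n^2}=\frac1{1-p}$, all the series involved converge absolutely. Separating the term $t=0$ gives
$$\langle\chi(a_t)\rangle_j=p\chi(0)+(1-p)\langle\chi(a_{t+1})\rangle_j.$$
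Rearrange, using $(1-p)/p=n^2$. ∎

**Lemma A.2.** If (3.2) holds, then $L^2Z\le G/4+6U$ and $G\le20LJD+38U$.

*Proof.* Apply Lemma A.1 to $\|z\|^2$. By (A.1) and the inequality $2\gamma|z^T\theta|\le\frac12\|z\|^2+2\gamma^2\|\theta\|^2$,
$$\langle\|z\|^2\rangle_j\le\tfrac12\langle\|z\|^2\rangle_j+3\gamma^2\langle\|\theta\|^2\rangle_j+\frac{\gamma^2\sigma^2}{n^2}+\tfrac54m^2|B_j| .$$
Summing over $j$ gives
$$L^2Z\le0.06\,\Theta+2.5\,U. \tag{A.2}$$

Let $\mathcal E=\sum_j\langle\|\theta-\nabla_{B_j}F(x)\|^2\rangle_j$. The vector $m\lfloor a_t/n\rfloor$ is within $m\sqrt{|B_j|}$ of $z_t$, so
$$\|\theta_t-\nabla_{B_j}F(x)\|\le L\|z_t\|+Lm\sqrt{|B_j|}+b_t .$$
By (3.2) and (A.2),
$$\mathcal E\le3L^2Z+3dL^2m^2+3I+0.06\,\Theta\le\Theta/4+10.5\,U. \tag{A.3}$$
Since $\Theta\le2G+2\mathcal E$, it follows that $\Theta\le4G+42U$. Substituting in (A.2) proves the first claim.

Lemma A.1 applied to the coordinates of $z$ gives $\langle z\rangle_j=-\gamma\langle\theta\rangle_j$. By polarisation,
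$$\sum_j\nabla F(x)^T\langle z\rangle_j=-\frac\gamma2(G+\Theta-\mathcal E).$$
Given $j$ and $a_{t_*}$, the step $x'-x$ has mean $z_{t_*}$ and total variance at most $m^2|B_j|/4$. Hence (2.1), (A.2) and (A.3) give
$$\begin{aligned}-LJD&\le-\tfrac1{20}(G+\Theta-\mathcal E)+\tfrac12L^2Z+\tfrac18dL^2m^2\\&\le-\tfrac1{20}G+(-0.05+0.0125+0.03)\,\Theta+(0.525+1.25+0.125)\,U\\&\le-\tfrac1{20}G+1.9\,U .\end{aligned}$$
This is the second claim. ∎

The next lemma makes precise the equidistribution of the trailing digits. It uses the standard device of solving a Poisson equation, and it is the reason for adding the signs $\epsilon_t$.

**Lemma A.3.** Suppose $|B_j|=1$. Let $f:\mathbb Z\to[0,\infty)$ have period $Q\le n$, and mean $\bar f$ over a period. Then
$$\langle f(a)\rangle_j\le\bar f\,\big(2+\langle X^2\rangle_j+2Q\eta\langle|\theta|\rangle_j\big).$$

*Proof.* Since $f-\bar f$ has mean zero, there is a $Q$-periodic $\psi$ with
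$$\psi(a+1)-2\psi(a)+\psi(a-1)=2(f(a)-\bar f)\ge-2\bar f .$$
The first differences of $\psi$ are periodic, have mean zero, and decrease by at most $2\bar f$ per step. They are therefore bounded in absolute value by $2Q\bar f$. Any two residues are within cyclic distance $Q/2$, so $\max\psi-\min\psi\le Q^2\bar f$.

Let $\tilde\psi(a)=\frac12(\psi(a+1)+\psi(a-1))=\psi(a)+f(a)-\bar f$. It obeys the same bounds on first and second differences. Thus $X\mapsto\tilde\psi(a+X)+\bar fX^2$ is convex on $\mathbb Z$, and its central difference $h(a)=\frac12(\tilde\psi(a+1)-\tilde\psi(a-1))$ is a subgradient at $0$. That is, for every integer $X$,
$$\tilde\psi(a+X)\ge\tilde\psi(a)+h(a)X-\bar fX^2,\qquad|h(a)|\le2Q\bar f .$$
Average first over $\epsilon_t$ and then over $X_t$, whose conditional mean is $-\eta\theta_t$. This gives
$$\mathbb E[\psi(a_{t+1})-\psi(a_t)\mid a_t]\ge f(a_t)-\bar f-2Q\bar f\eta|\theta_t|-\bar f\,\mathbb E[X_t^2\mid a_t].$$
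By Lemma A.1, the average $\langle\cdot\rangle_j$ of the left side is at most $Q^2\bar f/n^2\le\bar f$. ∎

**Lemma A.4.** The dense code has interference at most $9dL^2m^2$.

*Proof.* Define the $Q$-periodic functions
$$f_j(a)=\big(\partial_jF(x+4u(a\bmod Q))-\partial_jF(x)\big)^2 .$$
For each fixed $a$, the Lipschitz condition gives $\sum_jf_j(a)\le L^2\|4u(a\bmod Q)\|^2\le dL^2m^2$. Hence
$$\sum_j\bar f_j\le dL^2m^2. \tag{A.4}$$
Since $Q$ divides $n$ and $\|2e_{c+1}+e_j\|\le3$, we have $b_t^2\le2f_j(a_t)+18L^2$.

Write $\Theta_j=\langle\theta^2\rangle_j$. Since $\sigma\le Lmn$,
$$\langle X^2\rangle_j\le\eta^2\Theta_j+\eta^2\sigma^2+\tfrac14\le\eta^2\Theta_j+0.26 .$$
From (A.4) and $n=dQ\ge2d$ we obtain $\eta^2\bar f_j\le1/400$ and $2Q\eta\bar f_j\le Lm/5$. Also $Lm|\theta|/5\le\theta^2/200+2L^2m^2$. Lemma A.3 therefore gives
$$\langle f_j(a)\rangle_j\le2.26\,\bar f_j+0.0075\,\Theta_j+2L^2m^2 .$$
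Summing over $j$, and using (A.4) and $m\ge8$, we conclude that
$$\sum_j\langle b^2\rangle_j\le0.015\,\Theta+8.52\,dL^2m^2+18\,dL^2\le\Theta/50+9\,dL^2m^2 .$$
∎

## Appendix B Lemmas for Section 4

We need a version of O'Cinneide's entrywise perturbation bound [17] for countable chains which may be reducible or transient. For a fixed starting state $w_1$, write $\pi_\lambda(w)=(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\Pr(w_k=w)$.

**Lemma B.1.** Let $P$ and $P'$ be transition matrices on a countable set which differ in at most $N$ rows. Suppose $e^{-\vartheta}P\le P'\le e^{\vartheta}P$ entrywise. Then, for the same starting state and every $0<\lambda<1$,
$$\pi'_\lambda\ge e^{-2N\vartheta}\pi_\lambda .$$

*Proof.* By changing one row at a time, we may assume that only the row of a single state $v$ differs. Kill the chain with probability $1-\lambda$ before each transition. Then $\pi_\lambda$ is the law of the state at which it is killed.

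Let $s_b(w)$ be the probability that the chain started at $b$ is killed at $w$ without ever visiting $v$, so that $s_v=0$. Let $h$ be the probability that the chain started at $w_1$ visits $v$. Neither quantity depends on the row of $v$.

Starting from $v$, the probability of being killed at $w$ before returning to $v$ is
$$y(w)=(1-\lambda)\mathbf 1_{w=v}+\lambda\sum_bP(v,b)\,s_b(w).$$
The probability of returning is $1-\sum_{w'}y(w')<1$. Summing over the number of returns gives
$$\pi_\lambda(w)=s_{w_1}(w)+h\,\frac{y(w)}{\sum_{w'}y(w')}.$$
Replacing $P$ by $P'$ multiplies each $y(w)$ by a factor in $[e^{-\vartheta},e^{\vartheta}]$. Hence $\pi'_\lambda(w)\ge e^{-2\vartheta}\pi_\lambda(w)$. ∎
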